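# Experimental Design Networks Revisited: A Short Proof of the $1-1/e$ Guarantee by Poisson Superposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an experimental design network, learners compete for link capacity to receive Poisson streams of training data. Liu, Li, Su, Yeh, and Ioannidis showed that a Frank-Wolfe variant with truncated, sampled gradients approximates the best rate allocation within a factor $1-1/e$. We give a short, self-contained proof of this guarantee for the same algorithm and estimator. Raising the rates amounts to adding an independent batch of arrivals, and adding that batch one arrival at a time bounds the gain in utility from both sides. These bounds replace the second-order analysis of the objective. The proof needs fewer samples than the original, and corrects the dependence of the iteration count on the acquisition time. Separately, we show that the objective, previously described as non-concave, is concave.

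## I. Introduction

We consider a network that carries labeled data from sources to learners, each of which fits a Bayesian linear regression model. Link capacities limit what can be delivered, and the operator chooses rates to maximize the sum of the learners' expected D-optimal design objectives. Liu et al. [1] introduced this problem. Their main theorem [1, Thm. 2] says that a randomized Frank-Wolfe variant attains a $1-1/e$ fraction of the optimum, up to arbitrarily small errors.

Their proof goes through the Hessian of the objective. It differentiates Poisson series twice, in three cases, to obtain continuous DR-submodularity. It then invokes concavity along nonnegative directions, constructs an auxiliary direction to compare with the optimum, and bounds the Frobenius norm of the Hessian to control each step. Three more lemmas treat the gradient estimator.

We work directly with the arrivals. Our contributions are the following:

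- We prove one coupling lemma (Lemma 2) that bounds both the distance to the optimum and the progress of a step. The approximation guarantee then follows without differentiating the objective. The structural theorem [1, Thm. 1] is a by-product.
- We obtain explicit parameters that recover those of [1] and save a factor equal to the truncation level in the number of samples. The iteration count printed in [1] needs an extra factor in one range of parameters. We determine this factor and show that it is necessary.
- Independently of the above, we prove that the objective is concave, so a different algorithm gets arbitrarily close to the optimum.

Section II discusses earlier work, and Sections III and IV give the background and the model. Section V contains the theorems and their proofs. Section VI treats concavity, and Section VII concludes.

## II. Related Work

**Experimental Design Networks.** The model, algorithm, and estimator are due to Liu et al. [1]. We also keep their observation that diminishing returns makes the truncation error multiplicative. Li et al. [2] extend the approach to multicast, Gaussian features, and distributed algorithms. We assume no result of either paper.

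**DR-submodular Optimization.** The recursion that produces $1-1/e$ is that of continuous greedy [3], adapted to continuous DR-submodular functions by Bian et al. [4]. It is known that a monotone objective does not require a down-closed feasible set [5], [6]. The stochastic-gradient results of [5], [6] assume smoothness and unbiased gradients, whereas the estimator here is biased. Our telescoping step uses the fact that marginal gains have bounded total variation along an increasing trajectory. This fact is also used in [7], for comparison oracles.

**Poisson Methods.** Superposition and the Chen–Stein identity are classical [8], [9]. Poisson clocks appear in the analysis of submodular functions in the conference version of [3], and drive the matroid algorithm of [10]. Dughmi, Roughgarden, and Yan [11] showed that Poisson rounding of a set function has a concave expected value when its discrete Hessians are negative semidefinite. Section VI applies their idea to the log-determinant on the integer lattice.

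## III. Technical Preliminary

Inequalities between vectors are coordinatewise, $\boldsymbol e_i$ is a standard basis vector, and $\mathbb N$ includes $0$.

### A. Experimental Design

Let $\mathcal X\subset\mathbb R^d$ be a finite set of experiments, $\sigma^2>0$ a noise variance, and $\boldsymbol\Sigma\succ0$ a prior covariance. If experiment $\boldsymbol x$ is performed $n_{\boldsymbol x}$ times, the D-optimal design objective is
$$G(\boldsymbol n)=\ln\det A(\boldsymbol n),\qquad A(\boldsymbol n)=\boldsymbol\Sigma^{-1}+\sigma^{-2}\sum_{\boldsymbol x\in\mathcal X}n_{\boldsymbol x}\boldsymbol x\boldsymbol x^\top .$$

### B. DR-Submodularity

A function $f$ on $\mathbb R_+^p$ is *continuous DR-submodular* if $f(\boldsymbol\lambda+s\boldsymbol e_i)-f(\boldsymbol\lambda)$ is nonincreasing in $\boldsymbol\lambda$ for every $i$ and $s\ge0$. The function $G$ has the discrete version of this property. Appendix A recalls the proof.

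**Lemma 1** (cf. Horel et al. [12]). *The gain $G(\boldsymbol n+\boldsymbol e_{\boldsymbol x})-G(\boldsymbol n)$ is nonnegative and nonincreasing in $\boldsymbol n$. It is positive if $\boldsymbol x\ne\boldsymbol 0$.*

### C. Poisson Vectors and Sampling

Fix $T>0$. We write $\boldsymbol n\sim\mathsf P(\boldsymbol\lambda)$ if the $n_i$ are independent Poisson variables with means $T\lambda_i$. We use three standard facts.

- *Superposition.* If $\boldsymbol n\sim\mathsf P(\boldsymbol\lambda)$ and $\boldsymbol m\sim\mathsf P(\boldsymbol\mu)$ are independent, then $\boldsymbol n+\boldsymbol m\sim\mathsf P(\boldsymbol\lambda+\boldsymbol\mu)$.
- *Chen–Stein identity.* If $\boldsymbol m\sim\mathsf P(\boldsymbol\mu)$, then $r\Pr[m_i=r]=T\mu_i\Pr[m_i=r-1]$. Hence, for bounded $f$,
$$\mathbb E[m_i f(\boldsymbol m-\boldsymbol e_i)]=T\mu_i\,\mathbb E[f(\boldsymbol m)],\tag{1}$$
where terms with $m_i=0$ are read as zero.
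- *Hoeffding's inequality* [13]. An average of $N$ independent variables in $[0,B]$ differs from its mean by more than $\eta$ with probability at most $2e^{-2N\eta^2/B^2}$.

## IV. Problem Formulation

### A. Network Model

The network of [1] is a directed acyclic graph with a set $\mathcal L$ of learners at its sinks. Each link is assigned a nonnegative rate for every feature $\boldsymbol x\in\mathcal X$ and label type $t$, and these rates sum to at most its capacity. At every node other than a learner, the outflow of each pair $(\boldsymbol x,t)$ is at most its inflow. At a source, the inflow is the given generation rate.

Learner $\ell$ wants labels of one type $t^\ell$. We index the $p=|\mathcal X||\mathcal L|$ pairs $(\ell,\boldsymbol x)$ by $i$, and let $\lambda_i$ be the inflow of $(\boldsymbol x,t^\ell)$ at $\ell$. The achievable vectors $\boldsymbol\lambda$ form a polytope $\mathcal D\subset\mathbb R_+^p$ containing $\boldsymbol 0$. Link rates affect the objective only through $\boldsymbol\lambda$, so we omit them from the notation. Whenever we average points of $\mathcal D$, their link rates are averaged too.

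### B. Networked Learning Problem

As in [1], the arrival counts over an acquisition period of length $T$ have law $\mathsf P(\boldsymbol\lambda)$. Let $G^\ell$ be the design objective with learner $\ell$'s noise variance and prior, and let $\boldsymbol n^\ell$ be its counts. With $F(\boldsymbol n)=\sum_\ell\big(G^\ell(\boldsymbol n^\ell)-G^\ell(\boldsymbol 0)\big)$, the problem is
$$\text{Maximize: }\ U(\boldsymbol\lambda)=\mathbb E_{\boldsymbol n\sim\mathsf P(\boldsymbol\lambda)}[F(\boldsymbol n)]\qquad\text{s.t. }\ \boldsymbol\lambda\in\mathcal D.\tag{2}$$

Write $F_i(\boldsymbol n)=F(\boldsymbol n+\boldsymbol e_i)-F(\boldsymbol n)$, and set
$$\lambda_{\rm MAX}=\max_{\boldsymbol\lambda\in\mathcal D}\|\boldsymbol\lambda\|_1,\qquad G_{\rm MAX}=\max_iF_i(\boldsymbol 0),\qquad M=T\lambda_{\rm MAX}.$$
We take these to be positive, since otherwise $U$ vanishes on $\mathcal D$. By Lemma 1,
$$0\le F_i(\boldsymbol n+\boldsymbol m)\le F_i(\boldsymbol n)\le G_{\rm MAX}\qquad\text{for all }\boldsymbol n,\boldsymbol m\in\mathbb N^p.\tag{3}$$
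In particular $0\le F(\boldsymbol n)\le G_{\rm MAX}\|\boldsymbol n\|_1$, so $U$ is finite on all of $\mathbb R_+^p$ and $U(\boldsymbol 0)=0$.

## V. Main Results

Let $\boldsymbol n\sim\mathsf P(\boldsymbol\lambda)$, and let $\boldsymbol n|_{n_i=r}$ denote $\boldsymbol n$ with its $i$-th entry replaced by $r$. Define $\Delta_i(\boldsymbol\lambda,r)=\mathbb E[F_i(\boldsymbol n|_{n_i=r})]$ and
$$g_i(\boldsymbol\lambda)=T\,\mathbb E[F_i(\boldsymbol n)]=T\sum_{r=0}^\infty\Delta_i(\boldsymbol\lambda,r)\Pr[n_i=r].\tag{4}$$
The second equality holds because the entries of $\boldsymbol n$ are independent. By (3), $0\le g_i\le TG_{\rm MAX}$.

### A. Continuous DR-submodularity

**Theorem 1.** *The function $U$ is nondecreasing and continuous DR-submodular on $\mathbb R_+^p$, and $\partial U/\partial\lambda_i=g_i$. Moreover, $\Delta_i>0$ for every $i=(\ell,\boldsymbol x)$ with $\boldsymbol x\neq\boldsymbol 0$.*

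Each $\lambda_i$ is a sum of link rates, so monotonicity and DR-submodularity hold in the link rates as well. The proof is in Section V-C.

### B. Algorithm and Theoretical Guarantee

**Frank-Wolfe Variant.** We run Algorithm 1 of [1] with step size $\delta=1/K$. It starts at $\boldsymbol\lambda^0=\boldsymbol 0$ and computes, for $k=0,\dots,K-1$,
$$\boldsymbol v^k\in\arg\max_{\boldsymbol v\in\mathcal D}\langle\boldsymbol v,\hat{\boldsymbol g}(\boldsymbol\lambda^k)\rangle,\qquad\boldsymbol\lambda^{k+1}=\boldsymbol\lambda^k+\boldsymbol v^k/K.\tag{5}$$

**Gradient Estimator.** The estimator of [1] cuts the series (4) at $n'$ and uses fresh independent samples $\boldsymbol n^1,\dots,\boldsymbol n^N\sim\mathsf P(\boldsymbol\lambda)$. We write it with the sum over samples on the outside:
$$\hat g_i(\boldsymbol\lambda)=\frac1N\sum_{j=1}^N\Big(T\sum_{r=0}^{n'}F_i(\boldsymbol n^j|_{n_i=r})\Pr[n_i=r]\Big).\tag{6}$$
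In total, the algorithm solves $K$ linear programs and evaluates $KNp(n'+1)$ marginal gains.

**Theorem 2.** *Let $0<\epsilon_0,\epsilon_1<1$ and $\epsilon_2>0$, and let the integers $K,n',N$ satisfy*
$$K\ge\frac{2MG_{\rm MAX}\min\{M,p\}}{\epsilon_2},\qquad n'\ge2M+\ln\frac1{\epsilon_1},\qquad N\ge\frac{8M^2G_{\rm MAX}^2}{\epsilon_2^2}\ln\frac{2pK}{\epsilon_0}.\tag{7}$$
*Then $\boldsymbol\lambda^K\in\mathcal D$ and, with probability at least $1-\epsilon_0$,*
$$U(\boldsymbol\lambda^K)\ge(1-e^{\epsilon_1-1})\max_{\boldsymbol\lambda\in\mathcal D}U(\boldsymbol\lambda)-\epsilon_2.\tag{8}$$

The proof is in Section V-D.

**Recovering the Original Parameters.** Theorem 2 of [1] states (8) with $K=O(K_0)$, $n'=O(M+\ln\frac1{\epsilon_1})$, and $N=O(T^2n'K^2\ln\frac{pK}{\epsilon_0})$, where
$$K_0=\Big(\tfrac{\sqrt2}{2}\,pT\lambda_{\rm MAX}^2+2\lambda_{\rm MAX}\Big)G_{\rm MAX}/\epsilon_2 .$$
Put $\kappa=\max\{1,\min\{T/p,\,1/\lambda_{\rm MAX}\}\}$. Since $\min\{M,p\}\le\kappa p\lambda_{\rm MAX}$ and $K_0\ge2\lambda_{\rm MAX}G_{\rm MAX}/\epsilon_2$, condition (7) is met by
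$$K=\lceil3\kappa K_0\rceil,\qquad n'=\Big\lceil2M+\ln\frac1{\epsilon_1}\Big\rceil,\qquad N=\Big\lceil2T^2K^2\ln\frac{2pK}{\epsilon_0}\Big\rceil .$$
If $\lambda_{\rm MAX}\ge1$ or $T\le p$, then $\kappa=1$. These are then the original bounds with absolute constants, and with the factor $n'$ removed from $N$. In all cases $\kappa\le\max\{1,T\}$, so the original bounds hold for every fixed $T$.

The factor $\kappa$ cannot be dropped. Changing the unit of time leaves the problem unchanged but can make $K_0$ arbitrarily small, and Appendix C shows that $\Omega(\kappa K_0)$ iterations can be necessary. The discrepancy comes from the Hessian bound in [1], which has $T$ where $T^2$ is needed. The analogous term in [2, Thm. 2] does have $T^2$, and (7) also implies the bound corrected in that way.

### C. Proof of Theorem 1

Both theorems rest on the following lemma.

**Lemma 2.** *For all $\boldsymbol\lambda,\boldsymbol\mu\in\mathbb R_+^p$,*
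$$\langle\boldsymbol\mu,\boldsymbol g(\boldsymbol\lambda+\boldsymbol\mu)\rangle\le U(\boldsymbol\lambda+\boldsymbol\mu)-U(\boldsymbol\lambda)\le\langle\boldsymbol\mu,\boldsymbol g(\boldsymbol\lambda)\rangle,\tag{9}$$
$$e^{-T\|\boldsymbol\mu\|_1}\boldsymbol g(\boldsymbol\lambda)\le\boldsymbol g(\boldsymbol\lambda+\boldsymbol\mu)\le\boldsymbol g(\boldsymbol\lambda).\tag{10}$$
*In particular, $U$ is nondecreasing.*

*Proof.* Take independent $\boldsymbol n\sim\mathsf P(\boldsymbol\lambda)$ and $\boldsymbol m\sim\mathsf P(\boldsymbol\mu)$, so that $\boldsymbol n+\boldsymbol m\sim\mathsf P(\boldsymbol\lambda+\boldsymbol\mu)$. Add the arrivals counted by $\boldsymbol m$ to $\boldsymbol n$ one at a time. Just before an arrival with index $i$ is added, the current vector lies between $\boldsymbol n$ and $\boldsymbol n+\boldsymbol m-\boldsymbol e_i$. By (3),
$$\sum_im_iF_i(\boldsymbol n+\boldsymbol m-\boldsymbol e_i)\le F(\boldsymbol n+\boldsymbol m)-F(\boldsymbol n)\le\sum_im_iF_i(\boldsymbol n).$$
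Taking expectations, with (1) on the left, gives (9). Taking expectations in
$$\mathbf 1\{\boldsymbol m=\boldsymbol 0\}\,F_i(\boldsymbol n)\le F_i(\boldsymbol n+\boldsymbol m)\le F_i(\boldsymbol n)$$
gives (10). ∎

To deduce Theorem 1, take $\boldsymbol\mu=s\boldsymbol e_i$. By (9) and (10), the difference quotient of $U$ over this segment is within a factor $e^{Ts}$ of the value of $g_i$ at either endpoint. Letting $s\to0$ gives $\partial U/\partial\lambda_i=g_i$. Hence
$$U(\boldsymbol\lambda+s\boldsymbol e_i)-U(\boldsymbol\lambda)=\int_0^sg_i(\boldsymbol\lambda+u\boldsymbol e_i)\,du,$$
which is nonincreasing in $\boldsymbol\lambda$ by (10). Positivity of $\Delta_i$ follows from Lemma 1. ∎

### D. Proof of Theorem 2

We need one fact about the estimator, proved in Appendix B.

**Lemma 3.** *Assume (7), let $\boldsymbol\lambda\ge\boldsymbol 0$ satisfy $\|\boldsymbol\lambda\|_1\le\lambda_{\rm MAX}$, and put $\boldsymbol h(\boldsymbol\lambda)=\mathbb E[\hat{\boldsymbol g}(\boldsymbol\lambda)]$. Then $(1-\epsilon_1)\boldsymbol g(\boldsymbol\lambda)\le\boldsymbol h(\boldsymbol\lambda)\le\boldsymbol g(\boldsymbol\lambda)$. Moreover, with probability at least $1-\epsilon_0/K$,*
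$$|\langle\boldsymbol v,\hat{\boldsymbol g}(\boldsymbol\lambda)-\boldsymbol h(\boldsymbol\lambda)\rangle|\le\epsilon_2/4\qquad\text{for all }\boldsymbol v\in\mathcal D.\tag{11}$$

The output $\boldsymbol\lambda^K$ is an average of points of $\mathcal D$, so it is feasible. Every iterate has $\|\boldsymbol\lambda^k\|_1\le\lambda_{\rm MAX}$. Applying Lemma 3 conditionally on the past and taking a union bound, we find that (11) holds in all $K$ iterations with probability at least $1-\epsilon_0$. Assume that it does.

Let $\boldsymbol\lambda^*$ be optimal. Write $a=1-\epsilon_1$, $\boldsymbol g^k=\boldsymbol g(\boldsymbol\lambda^k)$, $\boldsymbol h^k=\boldsymbol h(\boldsymbol\lambda^k)$, and
$$d_k=U(\boldsymbol\lambda^*)-U(\boldsymbol\lambda^k),\qquad\rho_k=\langle\boldsymbol v^k,\boldsymbol g^k-\boldsymbol g^{k+1}\rangle\ge0 .$$
Monotonicity and the upper bound in (9) give
$$d_k\le U(\boldsymbol\lambda^k+\boldsymbol\lambda^*)-U(\boldsymbol\lambda^k)\le\langle\boldsymbol\lambda^*,\boldsymbol g^k\rangle.$$
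Therefore
$$a\,d_k\le\langle\boldsymbol\lambda^*,\boldsymbol h^k\rangle\le\langle\boldsymbol v^k,\boldsymbol h^k\rangle+\frac{\epsilon_2}2\le\langle\boldsymbol v^k,\boldsymbol g^k\rangle+\frac{\epsilon_2}2\le K(d_k-d_{k+1})+\rho_k+\frac{\epsilon_2}2 .$$
The first and third inequalities use $a\boldsymbol g^k\le\boldsymbol h^k\le\boldsymbol g^k$. The second uses (11) and the choice of $\boldsymbol v^k$. The last is the lower bound in (9) with $\boldsymbol\mu=\boldsymbol v^k/K$.

Rearranging gives $d_{k+1}\le(1-a/K)d_k+(\rho_k+\epsilon_2/2)/K$. Since $d_0=U(\boldsymbol\lambda^*)$, it follows that
$$d_K\le e^{-a}U(\boldsymbol\lambda^*)+\frac{\epsilon_2}2+\frac1K\sum_{k=0}^{K-1}\rho_k.\tag{12}$$

Each side of (10) bounds the last sum. The left side gives $\rho_k\le\frac MK\langle\boldsymbol v^k,\boldsymbol g^k\rangle\le M^2G_{\rm MAX}/K$, so the sum is at most $M^2G_{\rm MAX}$. The right side gives $\rho_k\le\lambda_{\rm MAX}\sum_i(g_i^k-g_i^{k+1})$, so by telescoping the sum is at most $pMG_{\rm MAX}$. By (7), the last term of (12) is thus at most $\epsilon_2/2$, which proves (8). ∎

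## VI. Extensions

**Other Utilities and Constraints.** The proof of Theorem 2 uses only (3), $F(\boldsymbol 0)=0$, and the compactness and convexity of $\mathcal D\subset\mathbb R_+^p$. It therefore covers every normalized, monotone DR-submodular utility of the counts. It also covers source routing and, after adding the source to the index $i$, source-dependent noise.

**Concavity.** For the log-determinant, more is true. The next result is not used above. It corrects the statement in [1, footnote 5] that the objective can be non-concave.

**Theorem 3.** *The objective $U$ of Problem (2) is concave on $\mathbb R_+^p$.*

*Proof.* Since $U$ is a sum over learners, it suffices to treat one learner. For bounded $f$, termwise differentiation of the Poisson series gives $\partial_j\mathbb E[f(\boldsymbol n)]=T\,\mathbb E[f(\boldsymbol n+\boldsymbol e_j)-f(\boldsymbol n)]$. Applying this to (4),
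$$\nabla^2U=T^2\,\mathbb E[H(\boldsymbol n)],\qquad H_{ij}(\boldsymbol n)=F_i(\boldsymbol n+\boldsymbol e_j)-F_i(\boldsymbol n).$$
Fix $\boldsymbol n$ and put $\boldsymbol w_i=\sigma^{-1}A(\boldsymbol n)^{-1/2}\boldsymbol x_i$. By (13) in Appendix A and the Sherman–Morrison formula, for all $i,j$, including $i=j$,
$$e^{F_i(\boldsymbol n)}=1+\|\boldsymbol w_i\|_2^2,\qquad e^{F_i(\boldsymbol n+\boldsymbol e_j)}=1+\|\boldsymbol w_i\|_2^2-\frac{\langle\boldsymbol w_i,\boldsymbol w_j\rangle^2}{1+\|\boldsymbol w_j\|_2^2}.$$
The vectors $\boldsymbol u_i=\boldsymbol w_i/\sqrt{1+\|\boldsymbol w_i\|_2^2}$ have norm less than one, so
$$H_{ij}(\boldsymbol n)=\ln\big(1-\langle\boldsymbol u_i,\boldsymbol u_j\rangle^2\big)=-\sum_{r\ge1}\frac1r\big\langle\boldsymbol u_i^{\otimes2r},\boldsymbol u_j^{\otimes2r}\big\rangle .$$
Thus $-H(\boldsymbol n)$ is a positive combination of Gram matrices, and $\nabla^2U\preceq0$. ∎

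The standard analysis of projected stochastic gradient ascent [14] now applies. Start at $\boldsymbol\lambda^0=\boldsymbol 0$. In step $k$, draw one sample $\boldsymbol n\sim\mathsf P(\boldsymbol\lambda^k)$, and let $\boldsymbol\lambda^{k+1}$ be the Euclidean projection of $\boldsymbol\lambda^k+\gamma T(F_i(\boldsymbol n))_i$ onto $\mathcal D$. Projection is nonexpansive, so (4) and concavity give
$$\mathbb E\|\boldsymbol\lambda^{k+1}-\boldsymbol\lambda^*\|_2^2\le\mathbb E\|\boldsymbol\lambda^k-\boldsymbol\lambda^*\|_2^2-2\gamma\,\mathbb E[U(\boldsymbol\lambda^*)-U(\boldsymbol\lambda^k)]+\gamma^2pT^2G_{\rm MAX}^2 .$$
Sum over $k<K$ and take $\gamma=\lambda_{\rm MAX}/(TG_{\rm MAX}\sqrt{pK})$. By concavity again, the average $\bar{\boldsymbol\lambda}\in\mathcal D$ of $\boldsymbol\lambda^0,\dots,\boldsymbol\lambda^{K-1}$ satisfies
$$\mathbb E[U(\bar{\boldsymbol\lambda})]\ge U(\boldsymbol\lambda^*)-MG_{\rm MAX}\sqrt{p/K}.$$

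## VII. Conclusion

The $1-1/e$ guarantee for experimental design networks follows from adding Poisson arrivals one at a time, together with elementary bounds on the estimator. For D-optimal design the rate allocation problem is moreover convex, so the factor $1-1/e$ is not inherent to it. It would be interesting to know which other design criteria have concave expectations under Poisson sampling.

## Appendix

### A. Proof of Lemma 1

The determinant formula for a rank-one update gives
$$G(\boldsymbol n+\boldsymbol e_{\boldsymbol x})-G(\boldsymbol n)=\ln\big(1+\sigma^{-2}\boldsymbol x^\top A(\boldsymbol n)^{-1}\boldsymbol x\big).\tag{13}$$
The matrix $A(\boldsymbol n)$ is positive definite and nondecreasing in $\boldsymbol n$ in the semidefinite order. Its inverse is therefore positive definite and nonincreasing. ∎

### B. Proof of Lemma 3

By (6), $h_i$ is the series (4) cut at $n'$, so $h_i\le g_i$. By (3), $\Delta_i(\boldsymbol\lambda,r)$ is nonincreasing in $r$. Conditioning on $n_i\le n'$ therefore cannot lower the mean of $\Delta_i(\boldsymbol\lambda,n_i)$, which says that $h_i\ge\Pr[n_i\le n']\,g_i$. By Markov's inequality and (7),
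$$\Pr[n_i>n']\le e^{-n'}\,\mathbb E[e^{n_i}]=e^{(e-1)T\lambda_i-n'}\le\epsilon_1 .$$

The $N$ terms in parentheses in (6) are independent and lie in $[0,TG_{\rm MAX}]$. By Hoeffding's inequality and (7),
$$\Pr\Big[|\hat g_i-h_i|>\frac{\epsilon_2}{4\lambda_{\rm MAX}}\Big]\le2\exp\Big(-\frac{N\epsilon_2^2}{8M^2G_{\rm MAX}^2}\Big)\le\frac{\epsilon_0}{pK}.$$
A union bound over $i$ gives (11), because $\|\boldsymbol v\|_1\le\lambda_{\rm MAX}$ on $\mathcal D$. ∎

### C. Necessity of the Factor $\kappa$

This example serves only the comparison in Section V-B. Fix any $\kappa\ge1$ and $p$, and let $T=\kappa p$. Join one source to one learner by a link of capacity $1/\kappa$. Let the source generate each standard basis vector of $\mathbb R^p$ at rate $1/\kappa$, and take $\sigma=1$ and $\boldsymbol\Sigma=I$. Then
$$F(\boldsymbol n)=\sum_i\ln(1+n_i),\qquad\mathcal D=\{\boldsymbol\lambda\ge\boldsymbol 0:\|\boldsymbol\lambda\|_1\le1/\kappa\},\qquad G_{\rm MAX}=\ln2,$$
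and $\kappa$ agrees with its definition in Section V-B.

Splitting the capacity equally gives every count mean one, so the optimum is at least $p(1-1/e)\ln2>0.43p$. Suppose each linear program in (5) returns a vertex, as the algorithm permits. Each step then adds $p/K$ to the mean of at most one count. By Jensen's inequality and the subadditivity of $s\mapsto\ln(1+s)$, for any $n'$ and $N$,
$$U(\boldsymbol\lambda^K)\le K\ln(1+p/K)\le\sqrt{Kp}.$$

With $\epsilon_1=1/2$ and $\epsilon_2=p/20$, the right side of (8) exceeds $p/10$, so (8) forces $K\ge p/100$. On the other hand,
$$K_0=\frac{20\ln2}{\kappa p}\Big(\frac{\sqrt2}{2}p^2+2\Big)\le\frac{40p}{\kappa}.$$
Hence $K\ge\kappa K_0/4000$ is necessary. ∎
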